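# The Limits of Multi-Agent Learning: A Sharp Exploration Threshold for Games on Expander Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-Learning converges in a network game once the exploration rate exceeds a multiple of the largest eigenvalue $\lambda_1$ of the network. In a general game, this rate is comparable to an agent's whole payoff. We ask how little exploration suffices for any decentralised rule to learn an equilibrium in a time that does not grow with the number of players $N$. We consider polymatrix games on regular networks whose other eigenvalues are at most $\gamma\lambda_1$ in absolute value. The worst-case answer is $T^*=\delta\lambda_1\sqrt\gamma$, where $\delta$ measures the strength of a single edge.

At any fixed factor above $T^*$, Q-Learning with a fixed schedule of memory weights visits a Quantal Response Equilibrium, approximate in mean square over agents, within a number of rounds independent of $N$. It uses no communication. At any fixed factor below $T^*$, there are two-action games of bounded degree in which every rule that starts from local information needs $\Omega(\log N)$ rounds to reach a certain constant accuracy, even with unlimited communication between neighbours. The same threshold decides whether the global attractor of ordinary Q-Learning has dimension bounded independently of $N$ over this class of games.

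## 1 Introduction

When many agents learn at once, each adapts to a target that the others keep moving. Simulations and mean-field calculations suggest that the outcome is often chaos, especially in large populations (Galla & Farmer, 2013; Sanders et al., 2018; Chan & Galla, 2026). Exploration restores convergence, but in an unstructured game the known sufficient rate grows with the number of players (Hussain et al., 2023a).

Hussain et al. (2023b) showed that a network can remove this dependence, since exploration proportional to the maximum degree is enough. They conjectured that the degree can be replaced by the largest eigenvalue, and asked which further properties of the network matter. On a $d$-regular network, however, both quantities equal $d$. Unless the game is nearly zero-sum, such bounds require exploration on the scale of an agent's total payoff. They also treat all $d$-regular networks alike.

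This leaves two questions. Can large populations learn at much lower exploration rates? And below what rate does learning in a time independent of the population become impossible for every rule?

**Model and Contributions.** We study polymatrix games in which agents share an exploration rate $T$ and observe their own reward vectors. The network is $d$-regular, with all other eigenvalues at most $\gamma d$ in absolute value. Write $T=\tau\delta d$, so that the standard contraction argument requires $\tau>1$. We show that the worst-case threshold is $\tau=\sqrt\gamma$. It is therefore set by the geometric mean of the degree and the bound on the second eigenvalue.

For $\tau>\sqrt\gamma$, one fixed way of weighting past rewards visits an approximate equilibrium of every such game in a bounded number of rounds. The approximation is in mean square over agents. With neighbour communication and a shared random number, the agents can also stop there. On Ramanujan networks with a bounded number of actions, this lowers the required exploration from order $d$ to order $d^{3/4}$.

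For $\tau<\sqrt\gamma$, we construct games in which any rule that starts from local information needs a number of rounds proportional to the diameter. The construction uses two actions and a degree depending only on $\tau$ and $\gamma$.

**Related Work.** Hussain et al. (2024) and Leonte et al. (2025) prove convergence conditions in terms of the largest eigenvalue when all edges carry the same game. Wang (2026) finds the sharp constant in the contraction condition for logit responses. These results concern the regime in which the equilibrium is unique. Our positive result also covers games with several equilibria, or with no stable one.

Communication lower bounds for reaching equilibrium in general games are due to Hart & Mansour (2010) and Babichenko & Rubinstein (2017). Hirvonen et al. (2023) bound convergence times in graphical games using the local model of Linial (1992), which we also adopt. To our knowledge, no earlier work relates the time needed by arbitrary learning rules to the exploration rate and the spectral gap.

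Our spectral lemma adapts a tensoring argument of Barak et al. (2011). Anderson et al. (2025) use that argument to compare the large eigenvalues of a graph with those of its signings, and the square root already appears in their work. Our positive result also uses the idea of treating a few unstable directions separately (Shroff & Keller, 1993).

The lower bound draws on three earlier constructions. These are the path-following maps of Lin & Sternfeld (1985), Hirsch et al. (1989) and Rubinstein (2016), the linearity and long-code tests of Blum et al. (1993) and Bellare et al. (1998), and the zig-zag product (Reingold et al., 2002). The difficulty is to run such a map inside a game that lies arbitrarily close to the threshold.

## 2 Preliminaries

Section 2.1 describes the games, Section 2.2 the learning rules, and Section 2.3 the spectral property on which our results depend.

### 2.1 Game Model

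There are $N$ agents on an undirected network with adjacency matrix $G$. Agent $k$ has finitely many actions and plays a mixed strategy $\mathbf x_k$. Each edge carries payoff matrices $A^{kl}$ and $A^{lk}$. The reward vector and payoff of agent $k$ are

$$r_k(\mathbf x)=\sum_{l}G_{kl}A^{kl}\mathbf x_l,\qquad u_k(\mathbf x)=\langle \mathbf x_k,r_k(\mathbf x)\rangle .$$

Let $\sigma(y)_i=e^{y_i}/\sum_je^{y_j}$. Its Jacobian is $\operatorname{diag}(\sigma)-\sigma\sigma^\top$, so $\sigma$ is $\frac12$-Lipschitz in the Euclidean norm $|\cdot|$.

**Definition 2.1 (Approximate QRE).** A joint strategy is an *$\epsilon$-QRE* at exploration rate $T>0$ if

$$\frac1N\sum_k\big|\mathbf x_k-\sigma(r_k(\mathbf x)/T)\big|^2\le\epsilon^2 .$$

For $\epsilon=0$ this is the Quantal Response Equilibrium (QRE).

### 2.2 Learning Model

A *schedule* is an array of real numbers $(w_{ts})_{0\le s<t\le R}$. Under Q-Learning with this schedule, agent $k$ plays

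$$\mathbf x_k(t)=\sigma(Q_k(t)/T),\qquad Q_k(t)=\sum_{s<t}w_{ts}\,r_k(\mathbf x(s)). \tag{1}$$

Ordinary Q-Learning with learning rate $\alpha$ has $w_{ts}=\alpha(1-\alpha)^{t-1-s}$. Up to a rescaling of time, its continuous limit is

$$\dot Q_k=r_k(\mathbf x)-Q_k. \tag{QLD}$$

Our lower bound applies to a much wider class.

**Definition 2.2 (Local Rule).** All agents run the same program. They know $N$, $T$ and a shared random seed, and they hold i.i.d. private seeds. The *$t$-view* of an agent is the rooted network within distance $t$ of it, together with the payoffs and private seeds of the agents there. In a *local rule*, the strategy of an agent in round $t$ is any measurable function of the shared data and its $t$-view.

This includes (1), and it allows unlimited computation and unlimited messages between neighbours. Private seeds can serve as names. Agents are not told their position in the network in advance.

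### 2.3 Spectra of Networks

Write $\lambda_1=\lVert G\rVert_2$.

**Definition 2.3.** $G$ is a *$(\gamma,r)$-network* if at most $r$ of its eigenvalues, counted with multiplicity, exceed $\gamma\lambda_1$ in absolute value. A *$\gamma$-expander* is a regular $(\gamma,1)$-network.

On such a network, no choice of payoffs can strongly amplify more than a few directions.

**Lemma 2.4.** *Let $G$ be a $(\gamma,r)$-network, and let $B$ be a block matrix whose blocks have Frobenius norms $\lVert B_{kl}\rVert_F\le G_{kl}$. For all orthonormal vectors $u_1,\dots,u_m$,*

$$\Big(\frac1m\sum_{i=1}^m|B^\top u_i|^2\Big)^{1/2}\le\lambda_1\Big(\sqrt\gamma+\sqrt{r/m}\Big).$$

## 3 The Exploration Threshold in Network Games

We first measure the strength of an edge. Let $\Pi$ subtract from a vector the mean of its coordinates.

**Definition 3.1 (Coupling Coefficient).** The *coupling coefficient* of a game is

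$$\delta=\tfrac12\max_{G_{kl}=1}\lVert\Pi A^{kl}\Pi\rVert_F .$$

With two actions, $\delta$ is the largest value of $|A_{11}-A_{12}-A_{21}+A_{22}|/4$ over the edge matrices. If $T>\delta\lambda_1$, the logit response is a contraction and ordinary Q-Learning converges (cf. Wang, 2026).

**Theorem 3.2.** *Fix $0<\gamma<1$ and $\tau>0$.*

*(i) Suppose $\tau>\sqrt\gamma$. For every $r\ge1$ and $0<\epsilon<\frac12$ there is a schedule of length*

$$R\le\exp\big(C\ln^4(1/\epsilon)\big),\qquad C=C(\tau,\gamma,r),$$

*with the following property. In every polymatrix game on a $(\gamma,r)$-network, and at every $T\ge\tau\delta\lambda_1$, one of $\mathbf x(0),\dots,\mathbf x(R)$ is an $\epsilon$-QRE. On $\gamma$-expanders there is also a local rule, with a round bound of the same form, whose final joint strategy is an $\epsilon$-QRE with probability at least $0.99$.*

*(ii) Suppose $\tau<\sqrt\gamma$. There are $d$ and $\epsilon,c_0>0$ such that, for infinitely many $N$, some two-action polymatrix game with $\delta\le1$ on a $d$-regular $\gamma$-expander with $N$ agents has the following property. At $T=\tau d$, every local rule plays an $\epsilon$-QRE within $c_0\ln N$ rounds with probability at most $\exp(-N^{1/3})$. This remains true if a mediator who knows the game and all seeds first broadcasts $N^{1/3}$ bits.*

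The proofs are in the Appendix, and we outline them here. For (i), we iterate the logit response in the orthogonal complement of a small subspace, and use Brouwer's theorem inside the subspace. Either the iteration contracts, or it reveals a new direction that the payoffs amplify. By Lemma 2.4, the second case occurs a bounded number of times. Each game therefore has a short successful schedule, and we run through all short schedules.

For (ii), each agent has a hidden label in a hypercube, and neighbours have labels with correlation $\pm c$, where $\tau<c<\sqrt\gamma$. The network ignores the sign, so its second eigenvalue is about $c^2d$. The payoffs record the sign, so every linear function of the label has eigenvalue about $cd>T$. We use these directions to amplify a weak signal computed by a few helper agents. The signal forces every approximate equilibrium to correlate with the last coordinates of the label, while a local view depends only on the first coordinates.

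Since the exploration rate is now small compared with payoffs, the strategies found are close to Nash equilibrium on good expanders.

**Corollary 3.3.** *Consider a polymatrix game on a $d$-regular $\gamma$-expander, with at most $n\ge2$ actions per agent and edge payoffs in $[-1,1]$. At $T=\sqrt\gamma\,nd$, a schedule depending only on $\gamma$ visits a joint strategy with*

$$\frac1N\sum_k\Big(\max_i r_{ki}(\mathbf x)-u_k(\mathbf x)\Big)\le 2\sqrt\gamma\,d\,n\ln n .$$

*Proof.* We have $\delta\le n/2$, so Theorem 3.2(i) applies with $\tau=2\sqrt\gamma$ and $\epsilon=\sqrt\gamma/2$. A logit response loses at most $T\ln n$, and $|r_k|\le d\sqrt n$. The average regret is thus at most $T\ln n+\epsilon d\sqrt n$. ∎

The threshold also governs ordinary Q-Learning. Its *global attractor* is the compact set of centred Q-values $(\Pi Q_k)_k$ that lie on bounded two-sided orbits. It contains every equilibrium, cycle and chaotic attractor.

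**Proposition 3.4.** *Let $\tau>\sqrt\gamma$ and $T\ge\tau\delta\lambda_1$. In every polymatrix game on a $(\gamma,r)$-network, the global attractor has box dimension at most $1+r/(\tau-\sqrt\gamma)^2$. This holds for (QLD) and for every common learning rate $\alpha\in(0,1]$.*

*If instead $0<\tau<\sqrt\gamma<1$, there are arbitrarily large two-action games with $\delta\le1$, on $\gamma$-expanders of a fixed degree $d$, in which the global attractor of (QLD) at $T=\tau d$ has dimension $\Omega(\log N)$.*

**Remark 3.5.** The order $\log N$ in Theorem 3.2(ii) is optimal. A $\gamma$-expander has diameter $O(\log N)$, and after that many rounds every agent can know the entire game.

**Discussion.** The largest eigenvalue tells us when feedback is weak in every direction. The second tells us when it is strong in only boundedly many directions, and this weaker property is already enough for learning. Most of the length of the schedule is spent searching over those directions. The proof shows that a mediator's message of $O(\ln^4(1/\epsilon))$ bits reduces it to $O(\ln(1/\epsilon))$ rounds. Below the threshold, even $N^{1/3}$ bits do not give a bounded number of rounds.

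The threshold is sharp over the class of $\gamma$-expanders, and particular networks may allow less exploration. Also, $\delta$ does not discount the zero-sum part of an edge, whereas the interaction coefficient of Hussain et al. (2023b) does. Their condition remains the better one for nearly zero-sum games.

## 4 Examples

We evaluate Theorem 3.2(i) analytically on the three networks of Hussain et al. (2023b) and on Ramanujan networks.

| Network | $\lambda_1$ | Remaining spectrum | Bounded learning time is guaranteed for |
|---|---|---|---|
| Fully connected | $N-1$ | $-1$ | $T=\tau\delta(N-1)$, any fixed $\tau>0$, large $N$ |
| Star | $\sqrt{N-1}$ | $-\lambda_1$ once, then $0$ | $T=\tau\delta\sqrt{N-1}$, any fixed $\tau>0$ |
| Ramanujan, degree $d\ge3$ | $d$ | modulus at most $2\sqrt{d-1}$ | $T\ge\sqrt2\,\delta d^{3/4}$ |
| Ring | $2$ | accumulates at $2$ | $T=2\tau\delta$, any fixed $\tau>1$ |

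The ring is the most favourable of these networks for degree-based bounds, and it is the only one on which we gain nothing. Once exploration is measured relative to $\lambda_1$, good connectivity improves the guarantee.

**Network Mismatching Game.** Some change to ordinary Q-Learning is needed in this range. Split a fully connected network into three equal groups, ordered cyclically, with actions $s=\pm1$. Each agent receives $-ss'$ against every member of the preceding group and nothing on other edges, so $\delta=1$.

At a QRE the mean actions satisfy $m_j=-\tanh(gm_{j-1})$, where $g=N/(3T)$. The only solution is zero. The linearisation of (QLD) there has eigenvalues $-1-g\omega$ with $\omega^3=1$. The unique QRE is therefore unstable for $T<N/6$, although Theorem 3.2(i) still applies whenever $T/N$ is a fixed positive number and $N$ is large.

## 5 Conclusion

For polymatrix games on expanders, we have determined the worst-case exploration rate at which an approximate equilibrium can be learned in a time independent of the number of players. Above $\delta\lambda_1\sqrt\gamma$, it is enough to change how Q-Learning weights its past rewards. Below it, no local rule succeeds in all games.

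We have not settled the critical case $\tau=\sqrt\gamma$, or whether the exponent $3/4$ is optimal on Ramanujan networks. Our schedule is also far too long for practical use, and an efficient adaptive version would be valuable.

## References

Anderson, P., Hopkins, S. B., Rajaraman, A., and Steurer, D. Faster MAX-CUT on bounded threshold rank graphs. arXiv:2511.11499, 2025.

Babichenko, Y. and Rubinstein, A. Communication complexity of approximate Nash equilibria. *STOC*, 2017.

Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

Bellare, M., Goldreich, O., and Sudan, M. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 1998.

Blum, M., Luby, M., and Rubinfeld, R. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.

Chan, D. and Galla, T. Complex dynamics in the Sherrington–Kirkpatrick game. arXiv:2607.02422, 2026.

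Galla, T. and Farmer, J. D. Complex dynamics in learning complicated games. *PNAS*, 2013.

Hart, S. and Mansour, Y. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games Econ. Behav.*, 2010.

Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

Hirvonen, J., Schmid, L., Chatterjee, K., and Schmid, S. On the convergence time in graphical games: a locality-sensitive approach. *OPODIS*, 2023.

Hoory, S., Linial, N., and Wigderson, A. Expander graphs and their applications. *Bull. AMS*, 2006.

Hunt, B. R. Maximum local Lyapunov dimension bounds the box dimension of chaotic attractors. *Nonlinearity*, 1996.

Hussain, A., Belardinelli, F., and Piliouras, G. Asymptotic convergence and performance of multi-agent Q-learning dynamics. *AAMAS*, 2023a.

Hussain, A., Leonte, D., Belardinelli, F., and Piliouras, G. Stability of multi-agent learning: convergence in network games with many players. arXiv:2307.13922, 2023b.

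Hussain, A., Leonte, D., Belardinelli, F., and Piliouras, G. On the stability of learning in network games with many players. *AAMAS*, 2024.

Leonte, D., Hussain, A., Huser, R., Belardinelli, F., and Paccagnan, D. Convergence and connectivity: dynamics of multi-agent Q-learning in random networks. arXiv:2503.10186, 2025.

Lin, P. K. and Sternfeld, Y. Convex sets with the Lipschitz fixed point property are compact. *Proc. AMS*, 1985.

Linial, N. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.

Lubotzky, A., Phillips, R., and Sarnak, P. Ramanujan graphs. *Combinatorica*, 1988.

Reingold, O., Vadhan, S., and Wigderson, A. Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Ann. Math.*, 2002.

Rubinstein, A. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

Sanders, J. B. T., Farmer, J. D., and Galla, T. The prevalence of chaotic dynamics in games with many players. *Sci. Rep.*, 2018.

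Sarnak, P. and Xue, X. Bounds for multiplicities of automorphic representations. *Duke Math. J.*, 1991.

Shroff, G. M. and Keller, H. B. Stabilization of unstable procedures: the recursive projection method. *SIAM J. Numer. Anal.*, 1993.

Wang, T. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

## Appendix A: Proof of Theorem 3.2(i)

**Proof of Lemma 2.4.** Let $U$ have columns $u_1,\dots,u_m$, and let $Y$ be any matrix of the same shape with $\lVert Y\rVert_F=1$. Write $U_k,Y_l$ for their row blocks, and set

$$P_k=U_k^\top U_k,\qquad P'_l=Y_l^\top Y_l,\qquad c_{kl}=\operatorname{tr}(P_kP'_l)=\lVert U_kY_l^\top\rVert_F^2 .$$

Then $\sum_kP_k=I_m$, $\sum_l\operatorname{tr}P'_l=1$ and $\sum_{k,l}c_{kl}=1$.

Split $G=G'+G''$, where $G'$ carries the eigenvalues of modulus above $\gamma\lambda_1$ and $\lVert G''\rVert_2\le\gamma\lambda_1$. Let $p_k$ be $1/r$ times the $k$-th diagonal entry of the projection onto the range of $G'$. Then $\sum_kp_k\le1$ and $|G'_{kl}|\le r\lambda_1\sqrt{p_kp_l}$.

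For $\beta>0$, put $a_k=(\operatorname{tr}P_k+\beta mp_k)^{1/2}$ and $b_l=(\operatorname{tr}P'_l+\beta p_l)^{1/2}$. Terms with $a_kb_l=0$ have $c_{kl}=0$ and are omitted. By Cauchy–Schwarz,

$$\langle U,BY\rangle^2\le\Big(\sum_{k,l} G_{kl}\sqrt{c_{kl}}\Big)^2\le\Big(\sum_{k,l} G_{kl}a_kb_l\Big)\Big(\sum_{k,l} G_{kl}\frac{c_{kl}}{a_kb_l}\Big).$$

The first factor is at most $\lambda_1(1+\beta)\sqrt m$. In the second, $G'$ contributes at most $r\lambda_1/(\beta\sqrt m)$, because $a_kb_l\ge\beta\sqrt{mp_kp_l}$. Since $\lVert P\rVert_F\le\operatorname{tr}P$ for positive semidefinite $P$, the contribution of $G''$ is

$$\sum_{k,l} G''_{kl}\Big\langle\frac{P_k}{a_k},\frac{P'_l}{b_l}\Big\rangle\le\gamma\lambda_1\Big(\sum_k\operatorname{tr}P_k\Big)^{1/2}\Big(\sum_l\operatorname{tr}P'_l\Big)^{1/2}=\gamma\lambda_1\sqrt m .$$

Hence $\lVert B^\top U\rVert_F^2\le\lambda_1^2(1+\beta)(r/\beta+\gamma m)$. The infimum over $\beta$ is $\lambda_1^2(\sqrt r+\sqrt{\gamma m})^2$. ∎

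**Preliminaries.** We may assume $\delta>0$. We use the norm $\lVert y\rVert^2=\frac1N\sum_k|y_k|^2$, for which Lemma 2.4 holds unchanged. Implied constants depend only on $\tau,\gamma,r$.

Let $r^0$ be the reward vector against uniform play, which is observed in round $0$. Apply $\sigma$ and $\Pi$ agent by agent, and define

$$\mathbf x[y]=\sigma(r^0/T+y),\qquad F(y)=\Pi\big(r(\mathbf x[y])-r^0\big)/T .$$

If $\lVert F(y)-y\rVert\le2\epsilon$, then $\mathbf x[y]$ is an $\epsilon$-QRE. With $B_{kl}=G_{kl}\Pi A^{kl}\Pi/(2\delta)$, we have

$$F(y)-F(y')=\frac\delta TB\chi,\qquad \chi=2(\mathbf x[y]-\mathbf x[y']),\qquad\lVert\chi\rVert\le\min\{\lVert y-y'\rVert,3\}. \tag{2}$$

As $\lVert B\rVert_2\le\lambda_1$, the map $F$ is $(1/\tau)$-Lipschitz and bounded by $b=3/\tau$.

A *program* generates points $y_t=\sum_{s<t}w_{ts}F(y_s)$ from fixed coefficients. Every program can be played as a schedule, since $\sigma$ ignores additive constants.

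**Step 1: each game has a short successful program.** Let $\rho=(\tau+\sqrt\gamma)/(2\tau)<1$, and choose an integer $1\le\ell=O(\ln(1/\epsilon))$ with $2b\rho^\ell\le\epsilon$. We proceed in stages. At each stage we hold orthonormal vectors $u_1,\dots,u_j$ that are linear combinations of values of $F$ already observed. Initially $j=0$. Let $P$ project onto their span $W$.

For $w\in W$ with $\lVert w\rVert\le b$, define

$$y_0=0,\qquad y_{i+1}=w+(I-P)F(y_i)\quad(0\le i\le\ell).$$

The map $w\mapsto PF(y_\ell)$ is continuous and sends this ball into itself. Choose $w$ to be a fixed point. Then $y_{\ell+1}=F(y_\ell)$. Put $\Delta_i=y_{i+1}-y_i$, and stop if $\lVert\Delta_\ell\rVert\le\epsilon$.

Otherwise, since $\lVert\Delta_0\rVert\le2b$, there is a last index $1\le i\le\ell$ with $\lVert\Delta_i\rVert>\rho\lVert\Delta_{i-1}\rVert$. All later steps contract, so $\lVert\Delta_i\rVert>\epsilon$. Because $\Delta_i=(I-P)(F(y_i)-F(y_{i-1}))$, the unit vector $u=\Delta_i/\lVert\Delta_i\rVert$ is orthogonal to $W$. By (2),

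$$\rho\lVert\Delta_{i-1}\rVert<\langle u,F(y_i)-F(y_{i-1})\rangle\le\frac\delta T\lVert B^\top u\rVert\,\lVert\Delta_{i-1}\rVert .$$

Thus $\lVert B^\top u\rVert>\rho\tau\lambda_1$. We set $u_{j+1}=u$ and begin a new stage.

By Lemma 2.4, at most $m=4r/(\tau-\sqrt\gamma)^2$ vectors can be added. So a program of length $n_0=O(\ln(1/\epsilon))$ produces a point with $\lVert F(y)-y\rVert\le\epsilon$.

**Step 2: one schedule serves all games.** Each $y_{i+1}$ equals $F(y_i)$ plus a combination of $u_1,\dots,u_j$ with coefficients of size at most $2b$. Suppose these vectors are expressed in observed values with coefficients of $\ell_1$-norm at most $M_j$. Then we can take $M_{j+1}=M_j+2(1+2bmM_j)/\epsilon$. Every point of the program therefore has coefficients of $\ell_1$-norm at most $M=\epsilon^{-O(1)}$.

Round all coefficients towards zero to multiples of $\beta$. The resulting errors satisfy

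$$e_t\le (M/\tau)\max_{s<t}e_s+n_0\beta b,$$

so they are at most $n_0\beta b(1+M/\tau)^{n_0}$. For a suitable $\beta$ with $\ln(1/\beta)=O(\ln^2(1/\epsilon))$, the rounded program still contains a point with $\lVert F(y)-y\rVert\le2\epsilon$.

There are at most $(2M/\beta+1)^{n_0^2}=\exp(O(\ln^4(1/\epsilon)))$ rounded programs, and this list does not depend on the game. The required schedule plays them one after another.

**Step 3: stopping on an expander.** Run the schedule for accuracy $\epsilon/4$. Each agent records its squared residual from Definition 2.1 in every round. The agents then average these numbers with their neighbours $\ell'$ times, which estimates each population mean with root-mean-square error at most $2\gamma^{\ell'}$.

Draw a shared $\vartheta$ uniformly from $[\epsilon^2/16,\epsilon^2/4]$. Each agent returns to its strategy from the first round whose estimate is at most $\vartheta$, and plays arbitrarily if there is none. Exact estimates would select an $(\epsilon/2)$-QRE.

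An agent selects differently only if $\vartheta$ lies between one of its estimates and the true mean. The expected fraction of such agents is $O(R\gamma^{\ell'}/\epsilon^2)$. Changing a fraction $\phi$ of the strategies changes the root-mean-square residual by $O(\sqrt\phi)$. By Markov's inequality, $\ell'=O(\ln(R/\epsilon))$ suffices. ∎

## Appendix B: Proof of Theorem 3.2(ii)

**Preliminaries.** Finite sets carry the uniform probability measure, and $\lVert\cdot\rVert$ is the $L^2$ norm or its operator norm. A permutation acts on functions by $f\mapsto f\circ\pi$. We repeatedly use Khintchine's inequality: a linear function of independent uniform signs satisfies $\lVert f\rVert_p\le C_p\lVert f\rVert$.

Our games have actions $s=\pm1$ and payoffs

$$A^{kl}_{ss'}=J_{kl}ss'+\tau b_ks,\qquad|J_{kl}|\le G_{kl}.$$

Then $\delta\le1$. We call $b_k$ the *bias* of agent $k$. At $T=\tau d$, the vector $\mathbf m$ of mean actions in an $\epsilon$-QRE satisfies

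$$\lVert\mathbf m-\tanh(b+J\mathbf m/T)\rVert\le\sqrt2\,\epsilon. \tag{3}$$

We need five lemmas. The first turns a weighted system of permutations into a regular network with no short cycles.

**Lemma B.1.** *For all $D$ and $\epsilon>0$ there is a degree $d$ with the following property. Let $\pi_{\pm1},\dots,\pi_{\pm D}$ be permutations of a finite set $X$ with $\pi_{-a}=\pi_a^{-1}$. Let $\mu_a=\mu_{-a}$ be probabilities summing to one, and let $j_a:X\to[-1,1]$.*

*For every large $K$ there are a group $\Lambda$ of order $e^{O(K)}$, a symmetric set of $d$ generators $s$, and labels $a(s)=-a(s^{-1})$ such that joining $(x,g)$ to $(\pi_{a(s)}x,gs)$ gives a simple $d$-regular graph $G$ of girth greater than $K$. If $J$ has the entry $j_{a(s)}(x)$ in this position, and $\mathbb E_\Lambda$ averages over $\Lambda$, then*

$$\Big\lVert \frac Gd-\sum_a\mu_a\pi_a\otimes\mathbb E_\Lambda\Big\rVert\le\epsilon,\qquad\Big\lVert \frac Jd-\sum_a\mu_aj_a\pi_a\otimes\mathbb E_\Lambda\Big\rVert\le\epsilon .$$

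*Proof.* Take a large prime $p\equiv1\pmod4$ and put $d=p+1$. For large $K$ there is a prime $q\equiv1\pmod{4p}$ in $[p^K,2p^K]$. Lubotzky et al. (1988) give a $d$-regular Cayley graph of $\Lambda=PSL_2(q)$, generated by $d/2$ pairs of inverses. Its girth is at least $2\log_pq$, and all its eigenvalues except one have modulus at most $2\sqrt p$.

Label the generators so that the fraction with label $a$ is within $2/d$ of $\mu_a$. The graph $G$ covers the Cayley graph, so it is simple and has the stated girth.

Let $(R_af)(g)=\sum_{a(s)=a}f(gs)$. We bound this operator by a multiplicity argument, as in Sarnak & Xue (1991). It commutes with left translations, and nontrivial representations of $\Lambda$ have dimension at least $(q-1)/2$. Its largest singular value on mean-zero functions therefore has at least this multiplicity. By Lemma 2.4, applied to the Cayley graph, that singular value is at most

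$$\sqrt2\,d^{3/4}+d\sqrt{2/(q-1)}\le2d^{3/4}.$$

Hence $\lVert R_a/d-\mu_a\mathbb E_\Lambda\rVert\le2d^{-1/4}$, and both errors are at most $4Dd^{-1/4}$. ∎

The second lemma gives a map on $\ell^2=\ell^2(\{1,2,\dots\})$ with no approximate fixed point. Put $\rho_0=10^{-3}$ and $\epsilon_0=10^{-4}$. Write $z_{[i]}=(z_{i-5},\dots,z_{i+5})$, with zeros at nonpositive indices.

**Lemma B.2.** *There is a continuous map $\Phi:\ell^2\to\ell^2$ with the following properties.*

1. *$|\Phi(z)-z|\ge\rho_0$ for all $z$, and $\Phi(z)=0$ when $|z|\ge2$.*
2. *If $i\ge6$ and $\Phi(z)_i\ne0$, then $z_j\ge0.46$ for some $j$ with $|j-i|\le3$.*
3. *$\Phi(z)_i$ is a continuous function of $z_{[i]}$ and $|z|^2$, and it is the same function $\phi$ for all $i\ge6$.*

*Proof.* For $t\ge0$ let $\Gamma(t)_i=(1-|t-i|)_+$. This is the polygonal path through $0,e_1,e_2,\dots$. It satisfies

$$\tfrac13\min\{1,|s-t|\}\le|\Gamma(s)-\Gamma(t)|\le\sqrt2\,|s-t| .$$

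For $t\ge1$ we have $|\Gamma(t)|>0.7$, and some coordinate of $\Gamma(t)$ is at least $\frac12$.

Let $\rho(z)$ be the distance from $z$ to the path. When $\rho(z)<4\rho_0$, let $t(z)$ be the mean of $s\ge0$ under the weight $(4\rho_0-|z-\Gamma(s)|)_+$. The points of positive weight lie within $24\rho_0$ of one another, so $|z-\Gamma(t(z))|<0.04$.

Let $\Delta(\rho)$ equal $2$ for $\rho\le\rho_0$ and $-2$ for $\rho\ge2\rho_0$. Let $\chi(\rho)$ equal $1$ for $\rho\le2\rho_0$ and $0$ for $\rho\ge3\rho_0$. Interpolate both linearly, and define

$$\Phi(z)=\chi(\rho)\,\Gamma\big((t+\Delta(\rho))_+\big),\qquad \rho=\rho(z),\ t=t(z),$$

with value zero when $\rho\ge3\rho_0$. This map is continuous and vanishes for $|z|\ge2$. The displacement bound has three cases.

- If $\rho\le\rho_0$, then $\Phi(z)=\Gamma(t+2)$ has support disjoint from that of $\Gamma(t)$, so $|\Phi(z)-z|>0.6$.
- If $\rho_0\le\rho\le2\rho_0$, then $\Phi(z)$ lies on the path, so $|\Phi(z)-z|\ge\rho_0$.
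- If $\rho\ge2\rho_0$, then $|z|\ge2\rho_0$, which suffices when $\Phi(z)=0$. Otherwise $t>2$, and $\Phi(z)$ and $\Gamma(t)$ have disjoint supports, so again $|\Phi(z)-z|>0.6$.

If $\Phi(z)_i\ne0$, then $|t-i|<3$. This gives property 2.

For $|s-i|\le5$, the distance $|z-\Gamma(s)|$ is determined by $z_{[i]}$ and $|z|^2$. Suppose that $\Phi(z)_i\ne0$ and that $z'$ has the same window and norm. The two weight functions agree on $|s-i|\le5$, are positive somewhere in $|s-i|<3.1$, and have supports of diameter at most $24\rho_0$. They therefore agree everywhere, so $\Phi(z')=\Phi(z)$.

For $i\ge6$ this argument involves only $s\ge1$, where $\Gamma(s+1)$ is the shift of $\Gamma(s)$. So the function does not depend on $i$. It is continuous because a given window and norm can be realised by placing the remaining norm in coordinate $i+6$. ∎

We now introduce the hidden labels. Let $\Omega=\{\pm1\}^{L\times K}\times\Xi$, where $\Xi$ is a finite set of auxiliary randomness. Its elements are $(v,\xi)$, where $v$ has rows $v_1,\dots,v_L$. The entrywise product is written $\odot$. For $z\in\mathbb R^K\subset\ell^2$, put

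$$f_z=\sum_{i=1}^Kz_i\sum_{j=1}^L2^{j-L}v_{j,i}.$$

A permutation $(v,\xi)\mapsto(v',\xi')$ is *short-range* if both it and its inverse have two properties. First, $\xi'$ depends only on $\xi$. Second, column $i$ of $v'$ depends only on $\xi$ and on columns $i-5,\dots,i+5$ of $v$.

The third lemma computes $\Phi$, in expectation, from boundedly many values of $f_z$.

**Lemma B.3.** *There are an integer $M$, a set of* marker *indices in $\{1,\dots,M\}$, and a bounded Lipschitz function $\Psi:\mathbb R^M\to\mathbb R$ with the following property. For all large $L$ and all $K$, there are a set $\Xi$ of size $e^{O(LK)}$ and short-range permutations $\pi_1,\dots,\pi_M$ of $\Omega$ such that*

$$\Big\lVert\mathbb E[\Psi_z\mid v]-\sum_{i\le K}\Phi(z)_iv_{1,i}\Big\rVert\le\epsilon_0\qquad\text{for all }z\in\mathbb R^K .$$

*Here $\Psi_z=\Psi(y_1,\dots,y_M)$, where $y_q=v_{L,1}\circ\pi_q$ for markers and $y_q=f_z\circ\pi_q$ otherwise.*

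*Proof.* We first approximate $\Phi$ by polynomials. By Lemma B.2, the function $\phi(w,s)/|w|^2$, extended by zero at $w=0$, is continuous on $\{|w|^2\le s\le9\}$. Approximate it within $\beta$ by a polynomial. The resulting error in $(\phi(z_{[i]},|z|^2))_i$ has norm at most $\beta\sum_i|z_{[i]}|^2\le99\beta$.

The corrections for $i\le5$ are also continuous, and can be approximated by polynomials. The indicator of $i=j$ is $(e_1)_{i-j+1}$. Finally, multiply by a Lipschitz cutoff that equals $1$ for $|z|^2\le4$ and $0$ for $|z|^2\ge9$. We find that $\Phi$ is uniformly within $\epsilon_0/2$ of a map whose $i$-th coordinate is a finite sum of terms

$$g(|z|^2)\prod_{a=1}^k z^a_{i+j_a}. \tag{4}$$

In each term, $k\ge1$, $|j_a|\le5$, each $z^a$ is $z$ or $e_1$, and $g$ is Lipschitz and vanishes beyond $9$.

Fix one term. Call $i\le K$ *admissible* if all the indices $i+j_a$ lie in $[1,K]$. We construct random arrays $V^1,\dots,V^k$ which, given $v$, are uniform subject to

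$$\prod_aV^a_{L,i+j_a}=v_{1,i}\qquad\text{for all admissible }i. \tag{5}$$

To form $V^1$, multiply row $1$ of $v$ entrywise by $v_2^{k-1}$, and then swap the entries $(1,i)$ and $(L,i+j_1)$ for admissible $i$. To form $V^a$ for $a\ge2$, swap the entries $(2,i)$ and $(L,i+j_a)$ of $v$ for admissible $i$. These arrays satisfy (5). Now multiply them entrywise by masks, stored in $\xi$, that are uniform subject to (5) with right side $1$. Each map $(v,\xi)\mapsto(V^a,\xi)$ is a short-range permutation.

A product of one entry from each array has conditional mean zero unless it is one of the products in (5). Let $y_a=f_z(V^a)$ if $z^a=z$, and $y_a=V^a_{L,1}$ if $z^a=e_1$. Then

$$\mathbb E\Big[\prod_ay_a\ \Big|\ v\Big]=\sum_{i\le K}\Big(\prod_az^a_{i+j_a}\Big)v_{1,i}.$$

To estimate $|z|^2$, take $M'$ further independent uniform masks $\xi^b$ and put

$$\hat s=\frac3{4M'}\sum_{b=1}^{M'}f_z(\xi^b\odot v)^2 .$$

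This variable is independent of $v$ and of the arrays above. Its mean is $(1-4^{-L})|z|^2$, and its variance is at most $2|z|^4/M'$.

Let $\Psi$ be the sum, over the terms (4), of $g(\hat s)\prod_a\operatorname{clip}(y_a)$, where clip truncates to $[-C,C]$. This is a bounded Lipschitz function of the queried values. For $|z|\le4$, the inequalities of Khintchine and Hölder show that the $L^2$ error from clipping tends to zero uniformly as $C\to\infty$. Fix a large $C$.

For $|z|\le4$, we have $\mathbb Eg(\hat s)\to g(|z|^2)$ uniformly as $M',L\to\infty$. For $|z|>4$, Chebyshev's inequality gives $\mathbb P(\hat s\le9)=O(1/M')$, while $\Phi(z)=0$. Taking $M'$ large proves the claim. ∎

The fourth lemma computes $\Psi$ using logit responses with small input weights. The size of the output weights matters.

**Lemma B.4.** *Fix $w_0>0$. For small $\eta>0$, the function $\Psi(y/\eta)$ is uniformly within $\epsilon_0$ on $[-1,1]^M$ of a function*

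$$\sum_{a=1}^Hw_a\big(1+\tanh(\langle\theta_a,y\rangle-\beta)\big),$$

*where $|\theta_a|_\infty\le w_0$ and $H+\sum_a|w_a|\le\exp(O(\eta^{-1}\ln\eta^{-1}))$.*

*Proof.* Let $n=\lceil C/\eta\rceil$ and $t_q=\exp(2w_0y_q/n)$. After the range of each $t_q$ is rescaled affinely to $[-1,1]$, the target has Lipschitz constant $O(1/\eta)$. For large $C$, Jackson's theorem gives a polynomial of degree at most $n$ in each variable that approximates it within $\epsilon_0/2$.

This polynomial is bounded on the cube, so its coefficients are $e^{O(n)}$. Each $t_q$ ranges over an interval of length $\Theta(1/n)$ near $1$, so the coefficients in the variables $t_q$ are $n^{O(n)}$. There are at most $(n+1)^M$ monomials, each of the form $e^{2\langle\theta,y\rangle}$ with $|\theta|_\infty\le w_0$. Finally,

$$\big|e^{2x}-\tfrac12e^{2\beta}(1+\tanh(x-\beta))\big|\le e^{4x-2\beta},$$

so $\beta=O(n\ln n)$ suffices. ∎

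Since the couplings are bounded, this output must be scaled down by a very large factor. The last lemma restores it, by doubling the signal from each row of $v$ to the next.

Fix positive rationals $c,\kappa$ with

$$c^2+16\kappa<\gamma,\qquad(1-16\kappa)c\ge\tau. \tag{6}$$

This is the only place where $\tau<\sqrt\gamma$ is needed. Enlarge $\Xi$ by two independent factors: an array $\xi^0$ of independent signs of mean $c$, and a uniform row $\xi^*$. Let $\bar f$ be the average of $f$ over $\Xi$, and let $\varsigma$ be a uniform sign. Define

$$\mathcal Tf=\mathbb E\big[\varsigma\bar f(\varsigma\,\xi^0\odot v)\big],\qquad\mathcal T^+f=\mathbb E\,\bar f(\varsigma\,\xi^0\odot v),\qquad\mathcal Sf=\mathbb E\,\bar f(v_2,\dots,v_L,\xi^*\odot v_1),$$

where $v$ is held fixed in each expectation.

On a monomial of degree $k$ in $v$, the operator $\mathcal T$ acts as $c^k$ for odd $k$ and as zero for even $k$. For $\mathcal T^+$ the parities are reversed. The operator $\mathcal S$ raises all row indices of a monomial by one, and annihilates it if it involves row $L$. Put

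$$\mathcal M=\frac{1-\kappa}c\,\mathcal T+2\kappa\,\mathcal S .$$

**Lemma B.5.** *Let $2^{-L}\le\eta^2\le1$ and $\lVert\psi\rVert\le C_0$. Suppose that $h:\Omega\to\mathbb R$ satisfies*

$$h=\mathcal M\tanh h+\kappa u,\qquad u=2^{1-L}\eta\psi .$$

*Let $z_i=\sum_j2^{1-j}\langle\psi,v_{j,i}\rangle$. Then $\lVert\tanh h-\eta f_z\rVert=O(L\eta^3)$, with a constant depending only on $c,\kappa,C_0$.*

*Proof.* For $0\le j\le L$, let $D_jf=f-\mathbb E[f\mid v_{j+1},\dots,v_L]$ and $a_j=\lVert D_jh\rVert$. The operator $D_j$ commutes with $\mathcal T$, and $D_j\mathcal S=\mathcal SD_{j-1}$ for $j\ge1$. Since $\tanh$ is $1$-Lipschitz, $\lVert D_j\tanh h\rVert\le a_j$. Therefore $a_0\le\lVert u\rVert$ and

$$a_j\le(1-\kappa)a_j+2\kappa a_{j-1}+\kappa\lVert u\rVert .$$

It follows that $a_j\le2^{j+1}\lVert u\rVert=O(2^{j-L}\eta)$.

Let $P$ project onto the span of the functions $v_{j,i}$, and put $h^\perp=h-Ph$. Then $\lVert Ph\rVert\le a_L=O(\eta)$. By Khintchine's inequality,

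$$\lVert\tanh h-Ph\rVert\le\lVert h^\perp\rVert+\lVert\tanh(Ph)-Ph\rVert\le\lVert h^\perp\rVert+O(\eta^3).$$

The operator $\mathcal M$ commutes with $P$ and has norm at most $c^2+2\kappa<1$ on its kernel. As $\lVert u\rVert=O(\eta^3)$, we obtain $\lVert h^\perp\rVert\le(c^2+2\kappa)\lVert h^\perp\rVert+O(\eta^3)$. Hence

$$\lVert h^\perp\rVert+\lVert\tanh h-Ph\rVert=O(\eta^3),\qquad\lVert\tanh h\rVert_6\le\lVert Ph\rVert_6+\lVert\min\{2,|h^\perp|\}\rVert_6=O(\eta). \tag{7}$$

Next let $\nu(x)=\tanh x-x$, so that $\nu'=-\tanh^2$. Let $h'$ be $h$ with row $j$ resampled, and let $\ell$ be a linear function of the original row $j$ with $\lVert\ell\rVert=1$. Then $\lVert h-h'\rVert\le2a_j$, and Hölder's inequality gives

$$\langle\nu(h),\ell\rangle=\mathbb E\big[(\nu(h)-\nu(h'))\ell\big]\le2\lVert\tanh h\rVert_6^2\,\lVert h-h'\rVert\,\lVert\ell\rVert_6=O(2^{j-L}\eta^3). \tag{8}$$

Applying $P$ to the equation for $h$ yields

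$$(I-2\mathcal S)Ph=Pu+\kappa^{-1}(1-\kappa+2\kappa\mathcal S)P\nu(h).$$

On linear functions $\mathcal S$ is nilpotent, and $(I-2\mathcal S)^{-1}$ multiplies the norm of a linear function of row $j$ by at most $2^{L-j+1}$. Summing (8) over the rows gives

$$\lVert Ph-(I-2\mathcal S)^{-1}Pu\rVert=O(L\eta^3).$$

The coefficient of $v_{j,i}$ in $(I-2\mathcal S)^{-1}Pu$ is $\eta\sum_{j'\le j}2^{1-L+j-j'}\langle\psi,v_{j',i}\rangle$. Its coefficient in $\eta f_z$ is the same sum over all $j'$. The difference has norm $O(\eta2^{-L})=O(\eta^3)$ in each row. Together with (7), this proves the lemma. ∎

**Proof of Theorem 3.2(ii).** We choose constants in the following order. The numbers $c,\kappa$ come from (6), and $\Psi,M$ from Lemma B.3. Put $w_0=\kappa/(M+1)$. Take $\eta$ small, apply Lemma B.4, and set $L=\lceil\eta^{-3/2}\rceil$. Then $L\eta^2=O(\eta^{1/2})$, and for small $\eta$,

$$2^{1-L}\eta|w_a|\le w_0/H\qquad\text{for all }a. \tag{9}$$

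We then choose $\epsilon$ small, obtain $d$ from Lemma B.1, and let $K\to\infty$. Constants in $O(\epsilon)$ may depend on $\eta$, but not on $K$ or $\epsilon$.

*The network.* There is $D_0=D_0(\epsilon)$ such that every finite set has $D_0$ permutations whose average is within $\epsilon$ of the averaging operator. One obtains them from powers of bounded-degree expanders (Hoory et al., 2006). Fix such permutations of $\Xi$. To *mix* a permutation of $\Omega$ means to compose it on both sides with independent uniform choices from this list.

Draw a random permutation of $\Omega$ as follows.

- With probability $1-16\kappa$, take a *noise step*: mix $(v,\xi)\mapsto(\varsigma\,\xi^0\odot v,\xi)$, where $\varsigma$ is a uniform sign.
- With probability $8\kappa$, take a *shift step*: mix $(v,\xi)\mapsto((v_2,\dots,v_L,\xi^*\odot v_1),\xi)$.
- With probability $8\kappa$, choose uniformly among $\pi_1,\dots,\pi_M$ and the identity.

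Then invert the result with probability $\frac12$. All these permutations are short-range, and their number does not depend on $K$. Up to operator-norm error $2\epsilon$, the noise steps average to $\mathcal T^+$, or to $\mathcal T$ when weighted by $\varsigma$. Likewise, the uninverted shift steps average to $\mathcal S$.

Split a cyclic group $Z$ of constant order into a *main* class of density $1-\kappa$ and $H$ *helper* classes of density $\kappa/H$. Extend each step to $X=\Omega\times Z$ by adding a uniform element of $Z$. Apply Lemma B.1.

The resulting network has $N=e^{O(K)}$ agents. On mean-zero functions, $G/d$ has norm at most $c^2+16\kappa+3\epsilon<\gamma$. So it is a $\gamma$-expander.

*The payoffs.* Given mean actions $\mathbf m$, let $m$ and $g_1,\dots,g_H$ be their averages over $\Lambda$ and over the main and helper classes. These are functions from $\Omega$ to $[-1,1]$.

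The couplings will depend only on the step and on the classes at its two ends. Consider a step of probability $\mu$ into a class of density $\varrho$. With a coupling in $[-1,1]$, it can supply any weight of modulus at most $\mu\varrho/\tau$ in $J\mathbf m/T$. We make the following choices, and set all other couplings to zero.

- Noise steps, with couplings proportional to $\varsigma$, give main agents the term $\frac{1-\kappa}c\mathcal Tm$. This is possible by (6).
- Uninverted shift steps give main agents $2\kappa\mathcal Sm$. This is possible because $4\kappa(1-\kappa)/\tau\ge2\kappa$.
- Identity steps give main agents $\kappa2^{1-L}\eta w_ag_a$ for each $a$. This is possible by (9).
- For each non-marker $q$, the step $\pi_q$ gives helpers of class $a$ the term $\theta_{aq}\,m\circ\pi_q$. This is possible because $|\theta_{aq}|\le w_0$.

Put $y_q=\eta\,v_{L,1}\circ\pi_q$ for markers and $y_q=m\circ\pi_q$ otherwise. Give main agents the bias $\kappa2^{1-L}\eta\sum_aw_a$. Give helpers of class $a$ the bias $-\beta+\sum_{q\text{ marker}}\theta_{aq}y_q$. All payoffs are bounded independently of $K$.

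*Every approximate equilibrium correlates with the last columns.* Let $\mathbf m$ come from an $\epsilon$-QRE. By (3), Lemma B.1 and averaging within classes, the following hold up to $L^2$ errors $O(\epsilon)$:

$$m=\tanh h,\qquad g_a=\tanh(\langle\theta_a,y\rangle-\beta),$$

where we define

$$h=\mathcal Mm+\kappa2^{1-L}\eta\sum_aw_a(1+g_a).$$

We can absorb these errors into $\psi$. By Lemma B.4, $h$ then satisfies the equation of Lemma B.5 exactly, with

$$\lVert\psi-\Psi(y/\eta)\rVert\le\epsilon_0+O(\epsilon).$$

For small $\epsilon$ we may take $C_0=\sup|\Psi|+1$, which does not depend on $\eta$. Lemma B.5 gives

$$\lVert m/\eta-f_z\rVert\le C\eta^{1/2}+O(\epsilon), \tag{10}$$

with $C$ independent of $\eta$. Since $\Psi$ is Lipschitz and permutations preserve the norm, $\lVert\psi-\Psi_z\rVert\le2\epsilon_0$ once $\eta$ and then $\epsilon$ are small.

The linear map $\psi\mapsto z$ in Lemma B.5 has norm at most $2$ and depends only on $\mathbb E[\psi\mid v]$. Lemma B.3 therefore gives

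$$\big|z-(\Phi(z)_i)_{i\le K}\big|\le6\epsilon_0<\rho_0 .$$

By Lemma B.2(1), $\Phi(z)$ has a nonzero coordinate beyond $K$. By Lemma B.2(2), $z_i\ge0.46$ for some $i\in\{K-2,K-1,K\}$. Using (10), every $\epsilon$-QRE satisfies

$$\langle m,v_{L,i}\rangle\ge\eta/3\qquad\text{for some }i\in\{K-2,K-1,K\}. \tag{11}$$

*No local rule does.* Choose $c_0$ so small that every $t\le c_0\ln N$ satisfies $t\le K/10$ and $d^{4t}\le N$. The $t$-view of an agent is then a tree.

The couplings in this tree depend only on the generators and the classes. An agent's bias depends on its array $v$ only through the first six columns. Since all steps are short-range, the payoffs in the $t$-view depend on the root's array only through its first $5t+6<K-2$ columns. Two agents that differ only in one entry $v_{L,i}$, with $i\ge K-2$, thus have identically distributed views.

Fix the round $t$, the shared seed and the broadcast message. These two agents then have the same expected mean action, so $\mathbb E\langle m,v_{L,i}\rangle=0$. Changing one private seed changes this inner product by $O(d^t/N)$. By McDiarmid's inequality, (11) has probability at most

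$$3\exp\big(-\Omega(N/d^{2t})\big)\le\exp\big(-\Omega(\sqrt N)\big).$$

A union bound over the rounds and over all messages of at most $N^{1/3}$ bits gives probability at most $\exp(-N^{1/3})$ for large $N$. ∎

## Appendix C: Proof of Proposition 3.4

In the coordinates of Appendix A, Q-Learning is the map $y\mapsto(1-\alpha)y+\alpha F(y)$, and (QLD) is $\dot y=F(y)-y$. By (2), $DF=(\delta/T)B\Sigma$ for a matrix $\Sigma$ of norm at most one. Let $m$ be the least integer greater than $r/(\tau-\sqrt\gamma)^2$. We may assume that $m$ does not exceed the dimension of the state space.

By Lemma 2.4, the mean of the $m$ largest singular values of $DF$ is at most

$$\bar s=\big(\sqrt\gamma+\sqrt{r/m}\big)/\tau<1 .$$

The sum of the $m$ largest singular values is a norm. By the inequality of arithmetic and geometric means, $(1-\alpha)I+\alpha DF$ therefore multiplies $m$-dimensional volumes by at most $(1-\alpha+\alpha\bar s)^m<1$.

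The derivative of the time-one map of (QLD) is a limit of products of such matrices. It thus multiplies these volumes by at most $e^{-m(1-\bar s)}$. Hunt (1996) shows that if a $C^1$ map uniformly contracts $m$-dimensional volumes, every compact set that it maps onto itself has box dimension less than $m$. This proves the upper bound.

For the converse, take a rational $c$ with $\tau<c<\sqrt\gamma$. Use the construction of Appendix B with $L=1$, noise steps only, couplings $\varsigma$, no helpers and no biases. For small $\epsilon$, the network is a $\gamma$-expander with $e^{O(K)}$ agents.

The matrix $J$ is symmetric, and $J/d$ is within $3\epsilon$ of $\mathcal T\otimes\mathbb E_\Lambda$. The latter has the eigenvalue $c$ with multiplicity $K$, so $J$ has at least $K$ eigenvalues greater than $T=\tau d$. The linearisation of (QLD) at the uniform QRE is $J/T-I$. Its unstable manifold lies in the global attractor and has dimension at least $K=\Omega(\log N)$. ∎
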